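\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\hr}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathfrak{U}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QCz}{QC^{\searrow 0}}
\newcommand{\rw}{\rho_\omega^{(n)}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{Entropy and Quantum Kolmogorov Complexity:\\
Sharp and Pointwise Forms of the Quantum Brudno Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
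\maketitle

\begin{abstract}
The quantum Brudno theorem relates the entropy rate $s$ of an ergodic qubit
source to the quantum Kolmogorov complexity of the pure states in a typical
subspace, with a loss depending on the permitted error $\delta$. We remove the
loss for every fixed $0<\delta<1$ and determine where the relation breaks down.
For $\delta=1-2^{-nr}$ with $0<r<s$, the complexity rates on suitable typical
subspaces lie in $[s-r,s-r/2]$, and every point of this interval occurs in
every sequence of typical subspaces. We also prove an almost sure theorem for
individual strings, when the source is the average of a stationary ergodic
process emitting states of subexponential rank, such as pure signals. At fixed
error their complexity rate is $s$. If one program has to reach every accuracy,
the rate is instead the growth rate of the largest block entropy obtainable by
invertible filtering, and this can exceed $s$.
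\end{abstract}

\section{Introduction}

Information theory has two ways of saying that a message is hard to compress.
Entropy refers to the ensemble from which the message is drawn. Kolmogorov
complexity, the length of a shortest program printing the message, refers to
the message alone. Brudno's theorem \cite{Brudno} states that, for an ergodic
source, the two grow at the same rate along almost every emitted sequence.

Both notions have quantum counterparts. A quantum source is a shift-invariant
state on a chain of qubits. If it is ergodic with von Neumann entropy rate $s$,
its first $n$ qubits are concentrated on a \emph{typical subspace} of dimension
about $2^{ns}$ \cite{QSM}. The complexity of a qubit string was defined by
Berthiaume, van Dam and Laplante \cite{BvDL} as the length of a shortest qubit
program from which a universal quantum Turing machine reproduces it. There are
two versions. For $QC^\delta$ the output may be wrong by $\delta$ in trace
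distance. For $\QCz$ a single program must reach any requested accuracy.

Benatti, Kr\"uger, M\"uller, Siegmund-Schultze and Szko\l a \cite{BKMSS}
connected these notions; see also \cite{MuellerThesis}. Their quantum Brudno
theorem provides, for each $\delta$, typical subspaces whose pure states $q$
satisfy
\begin{equation}\label{old}
 \tfrac1n\QCz(q)\in(s-\delta,s+\delta),\qquad
 \tfrac1nQC^\delta(q)\in\bigl(s-\delta(2+\delta)s,\ s+\delta\bigr).
\end{equation}
This leaves two questions. First, (\ref{old}) does not determine the rate of
$QC^\delta$ for a fixed $\delta$, and its lower bound is empty for
$\delta>\sqrt2-1$. Second, it is not a pointwise statement, a strengthening
which is proposed at the end of \cite{BKMSS}. A string actually emitted by the
source is usually only close to the typical subspace, and then (\ref{old}) says
nothing about its complexity $\QCz$.

Our first theorem answers the first question for all ergodic sources. The rate
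of $QC^\delta$ is $s$ for every fixed $0<\delta<1$, and it remains $s$ when
$1-\delta$ decays subexponentially. For $\delta=1-2^{-nr}$ with $0<r<s$, the
complexity is not asymptotically constant on any sequence of typical subspaces.
The unavoidable range of rates is exactly $[s-r,s-r/2]$. The two ends have a
simple origin. An omitted classical bit can be guessed at the cost of a factor
$2$ in fidelity, whereas guessing a qubit entangled with the rest of the
program can cost a factor $4$. The main step is to show that every large
subspace contains states for which the universal machine can do essentially no
better.

Our second theorem concerns the individual strings of a stationary ergodic
emission process. We assume that they have subexponential rank, as is the case
for pure signals. Almost surely their $QC^\delta$ rate is $s$. Their $\QCz$ rate
also exists almost surely, but it is a different quantity $\hat s\ge s$, which
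we call the \emph{filtered entropy rate}. For independent signals $|0\rangle$
and $(|0\rangle+|1\rangle)/\sqrt2$ of equal probability, $s\approx0.60$ and
$\hat s=1$. Thus the two complexities agree on typical subspaces but can differ
on almost every emitted sequence.

Several earlier results are close to ours. G\'acs \cite[Thm.~9]{Gacs} bounded
qubit complexity from below by his algorithmic entropy, for errors below $1/2$
and with a loss proportional to $n$ times the error. We use his device of
dominating every program by the identity. A Brudno relation for G\'acs' entropy
is given in \cite{BOD}. For memoryless sources and average fidelity, the strong
converse of visible compression is due to Winter \cite{Winter} and its exponent
to Hayashi \cite{Hayashi}. The interval above concerns a different quantity,
namely the complexities of all the vectors in a subspace. Other approaches to
pointwise statements for quantum sources are chained typical subspaces
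\cite{Chained} and random states \cite{NiesScholz}.

It is known that error-free quantum compression can require more than the
entropy \cite{KoashiImoto,BF,AhlswedeCai}. The relevant cost is the base length
of Bostr\"om and Felbinger \cite{BF}. Its optimal expectation for a single
ensemble was found by M\"uller, Rogers and Nagarajan \cite{MRN}, and lossless
compression was related to expected qubit complexity in \cite{RN}. What is
added here is almost sure convergence, with no independence or computability
assumption, and the identification of the limit as a filtered entropy.

Section~2 introduces sources and emission processes, and Section~3 states the
results. Section~4 recalls the complexities and the properties of the machine
that we use. Sections~5 and~6 contain the proofs.

\section{Ergodic Quantum Sources}

Let $\A^\infty$ be the quasi-local algebra of a chain of qubits indexed by
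$\Z$, with shift $\tau$. The sites $1,\dots,n$ carry the algebra $\A^{(n)}$ of
operators on $\hr_n=(\C^2)^{\otimes n}$. An \emph{ergodic source} is an extremal
shift-invariant state $\Psi$. Its density operators on $\hr_n$ are denoted by
$\rho^{(n)}$, and its entropy rate is $s=\lim_nS(\rho^{(n)})/n\in[0,1]$.

Logarithms have base $2$, and $x^+=\max\{x,0\}$. We identify subspaces with
their projectors, put $p^\perp=\idn-p$, and write $\{A\le t\}$ for spectral
projectors. A sequence of projectors $p_n\in\A^{(n)}$ is \emph{typical} if
$\Psi(p_n)\to1$.

The quantum Shannon--McMillan theorem \cite[Prop.~2.1]{QSM} states that, for
ergodic $\Psi$ and every $0<\eps<1$,
\begin{equation}\label{SM}
 \lim_{n\to\infty}\tfrac1n\min\{\log\Tr p:\ p\in\A^{(n)}\text{ projector},\
 \Psi(p)\ge1-\eps\}=s .
\end{equation}
Hence, for fixed $\gamma>0$, the largest expectation of a projector of rank at
most $2^{n(s-\gamma)}$ tends to zero. Letting $\gamma$ decrease slowly, we fix
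positive numbers $\gamma_n\to0$ with
\begin{equation}\label{small}
 \max\{\Psi(p):\ p\in\A^{(n)}\text{ projector},\
 \Tr p\le2^{n(s-\gamma_n)}\}\longrightarrow0 .
\end{equation}
In particular, typical projectors eventually have rank above
$2^{n(s-\gamma_n)}$.

To speak of individual strings, one has to say how $\Psi$ is decomposed.

\begin{definition}[Emission Process]
An \emph{emission process} for $\Psi$ consists of an ergodic measure-preserving
transformation $T$ of a probability space $\Omega$ and a weak$^*$ measurable
family of states $(\Psi_\omega)_{\omega\in\Omega}$ on $\A^\infty$, such that
\[
 \Psi_{T\omega}=\Psi_\omega\circ\tau,\qquad \E\,\Psi_\omega=\Psi .
\]
The \emph{emitted string} $\rw$ is the density operator of $\Psi_\omega$ on
$\hr_n$. The process has \emph{subexponential rank} if
$\frac1n\log\rank\rw\to0$ almost surely.
\end{definition}

The basic example is a \emph{signal source}. Here $(\phi_i)_{i\in\Z}$ is a
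stationary ergodic sequence of random unit vectors in $\C^2$, and
$\Psi_\omega=\bigotimes_i|\phi_i\rangle\langle\phi_i|$. For local $A,B$ and
large $u$ we have $\Psi(A\,\tau^uB)=\E[\Psi_\omega(A)\Psi_{T^u\omega}(B)]$. The
Ces\`aro means of these numbers tend to $\Psi(A)\Psi(B)$, so $\Psi$ is ergodic
\cite[Sect.~4.3]{BR}. Entangled strings are allowed too: applying a
controlled-$Z$ gate to all neighbouring pairs of a signal source gives a
process of rank at most $4$.

\begin{definition}[Filtered Entropy]
For an emission process and an invertible $g\in\A^{(n)}$, put
\[
 \rho_g=\E\,\frac{g\rw g^*}{\Tr(g\rw g^*)},\qquad
 \hat S_n=\sup_gS(\rho_g),\qquad
 \hat s=\lim_{n\to\infty}\frac{\hat S_n}n .
\]
\end{definition}

Each string is renormalized separately, so the filter $g$ changes the strings
but not their probabilities. The limit exists by Proposition~\ref{variational}
below, and clearly $s\le\hat s\le1$. It depends on the emission process and not
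only on $\Psi$.

\section{Main Theorems}

The complexities are those of \cite{BKMSS}; their definitions are recalled in
the next section.

\begin{theorem}[Sharp Quantum Brudno Theorem]\label{sharp}
Let $\Psi$ be an ergodic source with entropy rate $s$. There are typical
projectors $q_n$ and numbers $\eps_n\to0$ with the following property. For large
$n$, every one-dimensional projector $q\le q_n$ and every $\delta\in[4^{-n},1)$,
written as $\delta=1-2^{-nr}$, satisfy
\begin{gather}
 s-\eps_n\ \le\ \tfrac1n\QCz(q)\ \le\ s+\eps_n,\label{main1}\\
 s-r-\eps_n\ \le\ \tfrac1nQC^\delta(q)\ \le\ (s-r/2)^++\eps_n,\label{main2}\\
 \tfrac1nQC^\delta(q)\ \le\ \eps_n\qquad\text{if }r\ge s+\eps_n.\label{main3}
\end{gather}
Moreover, let $(p_n)$ be any typical sequence, let $0<r<s$, and let
$R\in[s-r,s-r/2]$. Then there are one-dimensional projectors $q^{(n)}\le p_n$,
for large $n$, such that
\begin{equation}\label{main4}
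 \lim_{n\to\infty}\tfrac1nQC^{1-2^{-nr}}(q^{(n)})=R .
\end{equation}
\end{theorem}

For fixed $\delta$ we have $r=O(1/n)$, so both intervals in (\ref{old}) shrink
to the point $s$, on a single typical sequence. As $r$ increases to $s$, the
largest rate on $q_n$ decreases to $s/2$. For $r>s$ it is zero.

\begin{corollary}[Threshold for Brudno's Relation]
Let $s>0$ and $\delta_n\in[4^{-n},1)$. There is a typical sequence on whose pure
states $\frac1nQC^{\delta_n}$ tends uniformly to $s$ if and only if
$\frac1n\log(1-\delta_n)\to0$.
\end{corollary}

\begin{proof}
Sufficiency follows from (\ref{main2}). If the condition fails, there is
$0<r<s$ with $\delta_n\ge1-2^{-nr}$ infinitely often. Apply (\ref{main4}) with
$R=s-r$, noting that $QC^\delta$ is non-increasing in $\delta$.
\end{proof}

\begin{theorem}[Pointwise Quantum Brudno Theorem]\label{pointwise}
Consider any emission process for an ergodic source with entropy rate $s$. For
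almost every $\omega$,
\begin{equation}\label{pw1}
 \lim_{n\to\infty}\tfrac1n\max\{\QCz(q):\ q\le\supp\rw
 \text{ one-dimensional}\}=\hat s .
\end{equation}
If the process has subexponential rank, then for almost every $\omega$ also
\begin{align}
 \lim_{n\to\infty}\tfrac1n\QCz(\rw)&=\hat s,\label{pw2}\\
 \lim_{n\to\infty}\tfrac1nQC^\delta(\rw)&=s
 \qquad\text{for all }0<\delta<1.\label{pw3}
\end{align}
\end{theorem}

\begin{corollary}[Independent Signals]\label{iid}
For a signal source with independent, identically distributed signals, let $p$
be the largest probability of a single pure state, with $p=0$ if there are no
atoms. Then $\hat s=H_2(\max\{p,1/2\})$, where $H_2$ is the binary entropy.
\end{corollary}

For two equally likely signals at an angle $0<\theta\le\pi/2$ this gives
$\hat s=1$, while $s=H_2((1+\cos\theta)/2)$ tends to zero with $\theta$.

If all signals of a signal source are $|0\rangle$ or $|1\rangle$, then
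$\hat s=s$, because the entropy of a mixture of pure states is at most the
Shannon entropy of its weights. On bit strings $\QCz$ equals classical
complexity up to a constant \cite{MuellerClassical}, so (\ref{pw2}) contains the
classical theorem for binary sources.

Every ergodic source has the trivial emission process $\Psi_\omega=\Psi$, for
which $\hat S_n=\log\rank\rho^{(n)}$. This process also shows that the rank
condition cannot be dropped from (\ref{pw2}) and (\ref{pw3}). For the tracial
state, $s=\hat s=1$, but the maximally mixed string has complexity $O(\log n)$.

\section{QTMs and Quantum Kolmogorov Complexity}

\subsection{Quantum Algorithmic Complexity}

Put $\hr_{\le c}=\bigoplus_{k=0}^c\hr_k$, so that $\dim\hr_{\le c}<2^{c+1}$. A
qubit string is a density operator $\sigma$ on $\bigoplus_k\hr_k$. Its length
$\ell(\sigma)$ is the least $c$ such that $\sigma$ is supported in
$\hr_{\le c}$. We write $\|X\|_{\Tr}=\frac12\Tr|X|$.

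Let $\U$ be the universal quantum Turing machine (QTM) fixed in \cite{BKMSS},
regarded as a partial map on qubit strings. Let $\mathcal C(k,\sigma)$ be
$\sigma$ preceded by a classical self-delimiting code for $k$ of length
$2\lfloor\log k\rfloor+2$. Then
\begin{align*}
 QC^\delta(\rho)&=\min\{\ell(\sigma):\ \|\U(\sigma)-\rho\|_{\Tr}\le\delta\},\\
 \QCz(\rho)&=\min\{\ell(\sigma):\
 \|\U(\mathcal C(k,\sigma))-\rho\|_{\Tr}\le1/k\text{ for all }k\in\N\}.
\end{align*}
For a unit vector $\psi$ we abbreviate $QC^\delta(|\psi\rangle\langle\psi|)$ to
$QC^\delta(\psi)$. Taking $k=2$ gives
\begin{equation}\label{relation}
 QC^{1/2}(\rho)\le\QCz(\rho)+4 .
\end{equation}

\subsection{Properties of the Reference Machine}

We use two properties of $\U$.

\begin{itemize}
\item[(U1)] There is a completely positive trace-preserving map $\mathcal M$
with $\mathcal M(\sigma)=\U(\sigma)$ whenever $\U(\sigma)$ is defined
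\cite[Sect.~4.2]{BKMSS}.
\item[(U2)] Suppose that an algorithm computes from a bit string $w$ integers
$a,a',n$ and an isometry $J_w:\hr_a\to\hr_n\otimes\hr_{a'}$ with algebraic
entries. Then, for every density operator $\sigma$ on $\hr_a$, the state
$\rho=\Tr_{\hr_{a'}}(J_w\sigma J_w^*)$ satisfies
\[
 \QCz(\rho),\ QC^{4^{-n}}(\rho)\ \le\ a+2|w|+O(1),
\]
with a constant depending only on the algorithm.
\end{itemize}

Property (U2) holds because $\U$ performs classical computations exactly and
applies a given unitary to any prescribed accuracy; see \cite{BV} and
\cite[Sects.~4.3 and 5.2]{BKMSS}. The program consists of fixed instructions, a
self-delimiting code for $w$, and $\sigma$. The machine completes $J_w$ to a
unitary, applies it to $\sigma$ padded with zeros, and moves $n$ of the qubits
to the output track. The accuracy is $1/k$ in the first case and $4^{-n}$ in
the second. The running time does not depend on $\sigma$.

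Let $\Pi_n$ be the projector onto $\hr_n$. For operators $\sigma$ on
$\hr_{\le c}$ and vectors $\psi\in\hr_n$, define
\[
 \mathcal E_{n,c}(\sigma)=\Pi_n\mathcal M(\sigma)\Pi_n,\qquad
 G_{n,c}=\mathcal E_{n,c}(\idn),\qquad
 F_c(\psi)=\max_\sigma\langle\psi|\mathcal E_{n,c}(\sigma)|\psi\rangle ,
\]
where the maximum is over density operators. The map $\mathcal E_{n,c}$ is
completely positive and does not increase the trace, so $\Tr G_{n,c}<2^{c+1}$.
As $\sigma\le\idn$, we have $\mathcal E_{n,c}(\sigma)\le G_{n,c}$. The function
$\sqrt{F_c}$ is a maximum of seminorms and hence a seminorm.

\begin{lemma}[Complexity and Fidelity]\label{fidelity}
Let $\psi\in\hr_n$ be a unit vector and let $0<\delta<1$.
\begin{itemize}
\item[(a)] If $QC^\delta(\psi)\le c$, then
$1-\delta\le F_c(\psi)\le\langle\psi|G_{n,c}|\psi\rangle$.
\item[(b)] If a density operator $\rho$ on $\hr_n$ satisfies
$\langle\psi|\rho|\psi\rangle\ge\max\{4(1-\delta),2^{-n}\}$, then
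$QC^\delta(\psi)\le QC^{4^{-n}}(\rho)$.
\end{itemize}
\end{lemma}

\begin{proof}
For a state $\chi$ with $f=\langle\psi|\chi|\psi\rangle$, one has
\cite[Sect.~9.2.3]{NC}
\[
 1-f\le\bigl\|\chi-|\psi\rangle\langle\psi|\bigr\|_{\Tr}
 \le\sqrt{1-f}\le1-f/2 .
\]
The first inequality gives (a). In (b), an output $\chi$ within $4^{-n}$ of
$\rho$ has
$f\ge\langle\psi|\rho|\psi\rangle-4^{-n}\ge\frac12\langle\psi|\rho|\psi\rangle
\ge2(1-\delta)$, so the last inequality applies.
\end{proof}

\section{Proof of the Sharp Theorem}

\subsection{Lower Bound}

We first remove from a typical subspace the few directions that short programs
can reach too well.

\begin{lemma}[Uniform Fidelity Bound]\label{clean}
For every typical sequence $(p_n)$ there are typical projectors $p_n'\le p_n$
such that all unit vectors $\psi$ in $p_n'$ satisfy
\[
 F_c(\psi)\le2(n+1)\,2^{c-n(s-\gamma_n)}\qquad(0\le c\le n).
\]
\end{lemma}

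\begin{proof}
The positive operator $\mu_n=\frac1{n+1}\sum_{c=0}^n2^{-c-1}G_{n,c}$ has trace
at most $1$. So $L_n=\{\mu_n>2^{-n(s-\gamma_n)}\}$ has rank at most
$2^{n(s-\gamma_n)}$. Put $p_n'=p_n\wedge L_n^\perp$. The projector $p_n-p_n'$
has rank at most $\Tr L_n$, so its expectation tends to zero by (\ref{small}).
For a unit vector $\psi$ in $p_n'$,
\[
 F_c(\psi)\le\langle\psi|G_{n,c}|\psi\rangle
 \le(n+1)2^{c+1}\langle\psi|\mu_n|\psi\rangle
 \le(n+1)2^{c+1-n(s-\gamma_n)}.\qedhere
\]
\end{proof}

Summing Lemma~\ref{fidelity}(a) over an orthonormal family shows that at most
$2^{c+1}/(1-\delta)$ mutually orthogonal pure states have $QC^\delta\le c$.
Together with (\ref{small}), this extends the optimality assertion of
\cite{BKMSS} to the new lower bound. For fixed $\eta>0$, projectors spanned by
orthonormal vectors with $\frac1nQC^{1-2^{-nr}}\le s-r-\eta$ have vanishing
expectation.

Lemma~\ref{clean} bounds the fidelity by roughly $2^c/D$, where
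$D\approx2^{ns}$. We now show that some vectors obey the square of this bound,
down to the floor $1/D$. Removing a small subspace and then choosing at random
follows the plan of G\'acs' proof \cite{Gacs} that Vit\'anyi's complexity
\cite{Vitanyi} can be close to $2n$. There the programs are classical and can
be counted. To control a continuum of quantum programs, we split the Kraus
operators of the machine according to their size.

We need the following inequality \cite[Thm.~1.5]{Tropp}. Let $B_i$ be finitely
many $d_1\times d_2$ matrices with $\|\sum_iB_iB_i^*\|\le\nu$ and
$\|\sum_iB_i^*B_i\|\le\nu$, and let $\xi_i$ be independent uniform signs. Then
\begin{equation}\label{tropp}
 \Pr\Bigl(\bigl\|\textstyle\sum_i\xi_iB_i\bigr\|\ge t\Bigr)
 \le(d_1+d_2)\,e^{-t^2/(2\nu)}\qquad(t\ge0).
\end{equation}

\begin{proposition}[Incompressible Vectors]\label{hard}
Every subspace $E\subset\hr_n$ of dimension $D\ge1$ contains a unit vector $v$
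such that
\[
 F_c(v)\le96(n+1)^2\max\Bigl\{\frac1D,\frac{4^c}{D^2}\Bigr\}
 \qquad\text{for all }0\le c\le n .
\]
\end{proposition}

\begin{proof}
Fix $c$ and let $k=\dim\hr_{\le c}<2^{c+1}$. Diagonalizing the Choi matrix gives
a representation $\mathcal E_{n,c}(\sigma)=\sum_jK_j\sigma K_j^*$ with at most
$2^nk$ terms, in which the $K_j$ are orthogonal for the Hilbert--Schmidt
product. Since $\sum_jK_j^*K_j\le\idn$, the numbers $\lambda_j=\Tr K_j^*K_j$
have sum at most $k$. Put
\[
 \theta_c=8(n+1)4^c/D ,
\]
and call $K_j$ \emph{heavy} if $\lambda_j>\theta_c$ and \emph{light} otherwise.
There are at most $k/\theta_c$ heavy operators, each of rank at most $k$. Their
ranges therefore span at most $k^2/\theta_c\le D/(2(n+1))$ dimensions.

Let $E'$ consist of the vectors of $E$ orthogonal to the ranges of all heavy
operators, for all $c=0,\dots,n$. Its dimension $D'$ is at least $D/2$. Choose
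an orthonormal basis $f_1,\dots,f_{D'}$ of $E'$.

Fix $c$ again. For $\psi\in E'$, let $B(\psi)$ be the matrix whose columns are
the vectors $K_j^*\psi$ with $K_j$ light. It is linear in $\psi$. Since
$K_j^*\psi=0$ for heavy $K_j$,
\[
 F_c(\psi)=\Bigl\|\sum_jK_j^*|\psi\rangle\langle\psi|K_j\Bigr\|=\|B(\psi)\|^2 .
\]
The matrices $B_i=B(f_i)$ satisfy $\sum_iB_iB_i^*\le\sum_jK_j^*K_j\le\idn$. For
a vector $z$ indexed by the light operators, orthogonality gives
\[
 \sum_i\|B_iz\|^2=\sum_i\Bigl\|\sum_jz_jK_j^*f_i\Bigr\|^2
 \le\Bigl\|\sum_jz_jK_j^*\Bigr\|_{\mathrm{HS}}^2
 =\sum_j\lambda_j|z_j|^2\le\theta_c\|z\|^2 .
\]
Thus (\ref{tropp}) applies with $\nu=\max\{1,\theta_c\}$ and
$d_1+d_2\le k(1+2^n)\le4^{n+1}$. For $t^2=6(n+1)\nu$ its right side is at most
$(4/e^3)^{n+1}<1/(n+1)$. Hence one choice of signs gives
$\|\sum_i\xi_iB_i\|<t$ for all $n+1$ values of $c$. With these signs, the unit
vector $v=D'^{-1/2}\sum_i\xi_if_i$ satisfies
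$F_c(v)\le12(n+1)\max\{1,\theta_c\}/D$, which implies the claim.
\end{proof}

\subsection{Upper Bound}

\subsubsection{Universal Subspaces}

We use the universal subspaces of Jozsa and the Horodeckis \cite{JHHH}, applied
to blocks as in \cite{KY,BKMSS}. We include the construction because
Theorem~\ref{pointwise} needs an exact containment property.

Call a self-adjoint operator $\Lambda$ a \emph{length operator} if
$\Tr2^{-\Lambda}\le1$. Such an operator is non-negative, and it satisfies
\begin{equation}\label{kraft}
 \Tr\{\Lambda\le t\}\le2^t,\qquad S(\rho)\le\Tr\rho\Lambda
\end{equation}
for all $t$ and all states $\rho$. The second bound is Klein's inequality.

For a block length $l$ and $n\ge2l$, put $m=\lfloor n/l\rfloor-1$. For
$A\in\A^{(l)}$ and $0\le j<l$, write
\[
 A_{n,j}=\sum_{i=0}^{m-1}\tau^{j+il}(A)\in\A^{(n)} .
\]

\begin{lemma}[Universal Subspaces]\label{universal}
For integers $l\ge1$, $n\ge2l$ and $t\ge0$ there is a non-zero subspace
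$W(n,l,t)\subset\hr_n$ with the following properties.
\begin{itemize}
\item[(a)] An orthonormal basis with algebraic coordinates can be computed from
$(n,l,t)$, and $W(n,l,t)=\hr_n$ for $t\ge n$.
\item[(b)] $\log\dim W(n,l,t)\le t+3\cdot4^l\log(n+1)$.
\item[(c)] $\{\Lambda_{n,j}\le t\}\le W(n,l,t)$ for every length operator
$\Lambda\in\A^{(l)}$ and every $0\le j<l$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X$ be the set of words $x\in(\{0,1\}^l)^m$ whose $m$ letters have at most
$2^t$ distinct rearrangements. There are at most $(m+1)^{2^l}$ rearrangement
classes, so $|X|\le(m+1)^{2^l}2^t$. Define
\[
 Y=\mathrm{span}\{A^{\otimes m}|x\rangle:\ A\in\A^{(l)},\ x\in X\},\qquad
 W(n,l,t)=\sum_{j=0}^{l-1}\hr_j\otimes Y\otimes\hr_{n-j-ml}.
\]
The operators $A^{\otimes m}$ span the symmetric part of
$(\A^{(l)})^{\otimes m}$. This space has dimension at most $(m+1)^{4^l}$ and is
spanned by the symmetrized tensor products of matrix units. So $W(n,l,t)$ is
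spanned by a computable list of integer vectors, to which we apply the
Gram--Schmidt procedure. The set $X$ always contains the constant words, and it
contains all words if $t\ge n$. This proves (a). Since $n-ml<2l$, the dimension
is at most $l\,4^l(n+1)^{2\cdot4^l}2^t$, which gives (b).

For (c), choose a unitary $U$ such that the vectors $U|y\rangle$,
$y\in\{0,1\}^l$, are eigenvectors of $\Lambda$, with eigenvalues $\lambda(y)$.
The sum of $m$ copies of $\Lambda$ has eigenvectors $U^{\otimes m}|x\rangle$
and eigenvalues $\lambda(x)=\sum_i\lambda(x_i)$. These satisfy
$\sum_x2^{-\lambda(x)}\le1$ and are invariant under rearrangement. Hence $x$ has
at most $2^{\lambda(x)}$ rearrangements, and $\lambda(x)\le t$ implies
$U^{\otimes m}|x\rangle\in Y$.
\end{proof}

\begin{lemma}[Typicality]\label{typical}
For every $0<\eps<1$ there are $l$ and a projector $P\in\A^{(l)}$ with
$\Psi(P^\perp)<\eps^2$ such that $W_n^\eps=W(n,l,\lceil n(s+3\eps)\rceil)$
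satisfies
\begin{equation}\label{markov}
 \idn-W_n^\eps\le\frac1{\eps\,ml}\sum_{u=0}^{ml-1}\tau^u(P^\perp)
 \qquad(n\ge2l).
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{SM}), choose $l\ge1/\eps$ and $P$ with $\Psi(P^\perp)<\eps^2$ and
$\Tr P\le2^{l(s+\eps)}$. Then $\Lambda=(1+l(s+\eps))\idn+lP^\perp$ is a length
operator. Put $N_j=(P^\perp)_{n,j}$. On the subspace $\{N_j\le\eps m\}$, the
operator $\Lambda_{n,j}=m(1+l(s+\eps))\idn+lN_j$ is at most $n(s+3\eps)$.
Lemma~\ref{universal}(c) therefore gives
$\idn-W_n^\eps\le\{N_j>\eps m\}\le N_j/(\eps m)$. Now average over $j$.
\end{proof}

In particular $\Psi(W_n^\eps)\ge1-\eps$. Let $\eps=\eps(n)$ tend to zero so
slowly that the corresponding $l$ satisfies $4^l\le\sqrt n$ for large $n$. We
obtain a typical sequence $W_n=W_n^{\eps(n)}$ with
\begin{equation}\label{dn}
 d_n:=\lceil\log\dim W_n\rceil\le ns+o(n).
\end{equation}

\subsubsection{The Decompression Algorithm}

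The decoder receives part of a compressed string and replaces the missing
qubits by maximally mixed ones.

\begin{proposition}[Decompression]\label{decode}
There is a constant $C$ such that the following holds for every $W=W(n,l,t)$.
Let $d=\lceil\log\dim W\rceil$ and $\delta=1-2^{-b}\in[4^{-n},1)$.
\begin{itemize}
\item[(a)] Every state $\rho$ supported in $W$ has
$\QCz(\rho),\,QC^{4^{-n}}(\rho)\le d+C\log n$.
\item[(b)] Every unit vector $\psi\in W$ has
$QC^\delta(\psi)\le(d-b/2)^++C\log n$. If $b\ge d+2$, then
$QC^\delta(\psi)\le C\log n$.
\item[(c)] Let $e$ belong to the computed basis of $W$, and let $\psi\in\hr_n$
be a unit vector with $|\langle e|\psi\rangle|^2=2^{-x}$. If $x+2\le b\le n$,
then $QC^\delta(\psi)\le(d-b+x)^++C\log n$.
\end{itemize}
\end{proposition}

\begin{proof}
Note that $d\le n$. By extending the basis of $W$, compute an isometry
$V:\hr_d\to\hr_n$ which maps the first $\dim W$ computational basis vectors to
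that basis. For $0\le h\le d$ and a state $\sigma$ on $\hr_{d-h}$, put
\[
 \mathcal D_h(\sigma)=V(\sigma\otimes2^{-h}\idn)V^* .
\]
This map has the form required in (U2): prepare $h$ maximally entangled pairs,
apply $V$ to $\sigma$ and one half of each pair, and discard the other halves.
We may assume $t\le n$, so $(n,l,t,h)$ takes $O(\log n)$ bits. Hence
\begin{equation}\label{cost}
 \QCz(\mathcal D_h(\sigma)),\ QC^{4^{-n}}(\mathcal D_h(\sigma))
 \le d-h+O(\log n).
\end{equation}
Taking $h=0$ proves (a), and also (b) for $b<2$.

For the rest of (b), write $\psi=V\phi$ and let $\sigma$ be the restriction of
$\phi$ to the first $d-h$ qubits. Its rank is at most $\min\{2^h,2^{d-h}\}$, so
\[
 \langle\psi|\mathcal D_h(\sigma)|\psi\rangle=2^{-h}\Tr\sigma^2
 \ge\max\{4^{-h},2^{-d}\}.
\]
Take $h=\lfloor b/2\rfloor-1$ if $2\le b<d+2$, and $h=d$ if $b\ge d+2$. In both
cases the right side is at least $\max\{4\cdot2^{-b},2^{-n}\}$. Apply
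Lemma~\ref{fidelity}(b) and (\ref{cost}).

For (c), write $e=V|y\rangle$ with $y\in\{0,1\}^d$. Take
$h=\min\{d,\lfloor b-x-2\rfloor\}$, and let $\sigma$ consist of the first $d-h$
bits of $y$. Then $\mathcal D_h(\sigma)\ge2^{-h}|e\rangle\langle e|$, so
$\langle\psi|\mathcal D_h(\sigma)|\psi\rangle\ge2^{-h-x}\ge4\cdot2^{-b}\ge2^{-n}$.
We conclude in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{sharp}}

Let $q_n=W_n'$ be given by Lemma~\ref{clean}. The upper bounds in
(\ref{main1})--(\ref{main3}) follow from Proposition~\ref{decode}(a),(b) and
(\ref{dn}).

For the lower bounds, let $q\le q_n$ be one-dimensional and put
$c=QC^\delta(q)$. If $c>n$, there is nothing to prove. Otherwise,
Lemmas~\ref{fidelity}(a) and~\ref{clean} give
\[
 c\ge n(s-\gamma_n)-nr-\log(2(n+1)).
\]
This is the lower bound in (\ref{main2}). The one in (\ref{main1}) follows from
it by (\ref{relation}). All error terms are $o(n)$ uniformly in $q$ and
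$\delta$, so one sequence $\eps_n$ covers them.

It remains to prove (\ref{main4}). Let $p_n'\le p_n$ be given by
Lemma~\ref{clean}. We superpose two vectors of $p_n'$: one with a large overlap
with a basis vector of $W_n$, and one given by Proposition~\ref{hard}.

Put $A_n=W_np_n'W_n$, so that $0\le A_n\le\idn$. The triangle inequality for
the seminorm $X\mapsto\Psi(X^*X)^{1/2}$ gives
\[
 \Psi(A_n)^{1/2}\ge\Psi(p_n')^{1/2}-\Psi(\idn-W_n)^{1/2}\longrightarrow1 .
\]
Hence the projectors $\{A_n\ge1/2\}$ are typical, and
$\Tr A_n\ge\frac12\,2^{n(s-\gamma_n)}$ for large $n$. Now $\Tr A_n$ is the sum of
$\|p_n'e\|^2$ over the computed basis of $W_n$. By (\ref{dn}), some basis vector
$e$ has $\|p_n'e\|^2=2^{-o(n)}$. Put $u=p_n'e/\|p_n'e\|$.

The orthogonal complement of $u$ in $p_n'$ has dimension $D\ge2^{ns-o(n)}$,
since $s>0$. Choose $v$ in it by Proposition~\ref{hard}. Then
$\langle e|v\rangle=\langle p_n'e|v\rangle=0$. Define the unit vector
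\[
 \psi=\beta u+\sqrt{1-\beta^2}\,v,\qquad \beta^2=2^{-n(R+r-s)}\le1,
\]
and let $q^{(n)}=|\psi\rangle\langle\psi|$.

We have $|\langle e|\psi\rangle|^2=\beta^2\|p_n'e\|^2=2^{-x}$ with
$x=n(R+r-s)+o(n)$. For $b=nr$, the difference $b-x=n(s-R)+o(n)$ tends to
infinity. Proposition~\ref{decode}(c) and (\ref{dn}) give
\[
 QC^{1-2^{-nr}}(\psi)\le nR+o(n).
\]

Conversely, let $0<\eta<R$ and $c=\lfloor n(R-\eta)\rfloor$. By
Lemma~\ref{clean}, Proposition~\ref{hard} and the inequality $2(s-R)\ge r$,
\[
 \beta^2F_c(u)\le2^{-n(r+\eta)+o(n)},\qquad
 F_c(v)\le2^{o(n)}\max\{2^{-ns},\,2^{-n(r+2\eta)}\}.
\]
Since $s>r$ and $\sqrt{F_c}$ is a seminorm, $F_c(\psi)<2^{-nr}$ for large $n$.
Lemma~\ref{fidelity}(a) then gives $QC^{1-2^{-nr}}(\psi)>c$. As $\eta$ is
arbitrary, (\ref{main4}) follows. \qed

\section{Proof of the Pointwise Theorem}

\subsection{Filtered Entropy and Base Length}

For a self-adjoint operator $\Lambda$ and a state $\rho$, let
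\[
 \Lambda[\rho]=\min\{t:\ \supp\rho\le\{\Lambda\le t\}\}.
\]
This is the largest possible outcome of measuring $\Lambda$ in $\rho$, that is,
the base length of \cite{BF}. The support of a bipartite state $\rho$ lies in
the tensor product of the supports of its marginals $\rho_1,\rho_2$. Therefore
\begin{equation}\label{subadd}
 (\Lambda\otimes\idn+\idn\otimes\Lambda')[\rho]
 \le\Lambda[\rho_1]+\Lambda'[\rho_2].
\end{equation}

The next proposition identifies $\hat S_n$ as an optimal expected base length.
The stationarity condition in its proof is a form of the fixed-point equation
for the Augustin mean; see \cite{Nakiboglu,CTL}. Filtering pure states until
their average is maximally mixed is the transformation used by Forster
\cite{Forster}.

\begin{proposition}[Variational Formula]\label{variational}
We have $\hat S_n=\inf_\Lambda\E\,\Lambda[\rw]$, where the infimum is over the
length operators in $\A^{(n)}$. Consequently $\hat S_n$ is subadditive, and the
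limit $\hat s$ exists.
\end{proposition}

\begin{proof}
Fix $n$ and write $\rho_\omega=\rw$. Given $\Lambda$ and an invertible $g$, let
$\Lambda^g$ be the self-adjoint operator whose spectral subspaces
$\{\Lambda^g\le t\}$ are the images under $g$ of the subspaces
$\{\Lambda\le t\}$. It has the same eigenvalues and multiplicities as
$\Lambda$, so it is a length operator. The support of $g\rho_\omega g^*$ is the
image under $g$ of the support of $\rho_\omega$. By (\ref{kraft}),
\[
 S(\rho_g)\le\Tr\rho_g\Lambda^g\le\E\,\Lambda[\rho_\omega].
\]

For the reverse inequality, work on $\mathcal K=\supp\rho^{(n)}$, which contains
the support of almost every $\rho_\omega$. For $\alpha>0$ and self-adjoint
$\Lambda$ on $\mathcal K$, put
\[
 f_\alpha(\Lambda)=\frac1\alpha\,\E\log\Tr(\rho_\omega2^{\alpha\Lambda})
 +\log\Tr2^{-\Lambda}.
\]
This function is smooth and does not change when a constant is added to
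$\Lambda$. We may thus normalize by $\Tr2^{-\Lambda}=1$. Then $\Lambda\ge0$, and
$f_\alpha(\Lambda)\ge\Tr\rho^{(n)}\Lambda$ by Jensen's inequality. On scalars,
$f_\alpha$ equals $\log\dim\mathcal K\le n$. Hence $f_\alpha$ has a normalized
global minimizer $\Lambda_\alpha$ in the set
$\{\Lambda\ge0:\Tr\rho^{(n)}\Lambda\le n\}$, which is compact because
$\rho^{(n)}$ is invertible on $\mathcal K$.

The variable $A=2^{\alpha\Lambda}$ ranges over the open set of positive definite
operators on $\mathcal K$. Setting the derivative in $A$ to zero at the
minimizer gives
\[
 \E\,\frac{\rho_\omega}{\Tr\rho_\omega A}=A^{-1-1/\alpha}.
\]
Let $g=A^{1/2}$, extended by the identity outside $\mathcal K$. Multiplying by
$g$ on both sides shows that $\rho_g=2^{-\Lambda_\alpha}$ on $\mathcal K$. The
function $\varphi_\omega(x)=\log\Tr(\rho_\omega2^{x\Lambda_\alpha})$ is convex
and vanishes at $0$. Therefore
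\[
 \hat S_n\ge S(\rho_g)=\Tr\rho_g\Lambda_\alpha=\E\,\varphi_\omega'(\alpha)
 \ge\frac1\alpha\,\E\,\varphi_\omega(\alpha)=f_\alpha(\Lambda_\alpha).
\]

For fixed normalized $\Lambda$, the same convexity shows that
$f_\alpha(\Lambda)$ is non-decreasing in $\alpha$, and its limit as
$\alpha\to\infty$ is $\E\,\Lambda[\rho_\omega]$. Let $\Lambda_\infty$ be a limit
point of $\Lambda_\alpha$ as $\alpha\to\infty$. For $\alpha'\le\alpha$ we have
$f_{\alpha'}(\Lambda_\alpha)\le\hat S_n$. So
$f_{\alpha'}(\Lambda_\infty)\le\hat S_n$ for all $\alpha'$, and hence
$\E\,\Lambda_\infty[\rho_\omega]\le\hat S_n$. For any $\eta>0$, the operator
$\Lambda_\infty+\eta\idn$ extends to a length operator on $\hr_n$ if we give it
a sufficiently large value on $\mathcal K^\perp$. This proves the formula.

Subadditivity follows from the formula, (\ref{subadd}) and stationarity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{iid}]
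Product filters give $\hat S_n\ge n\hat S_1$, so $\hat s=\hat S_1$ by
subadditivity. A normalized length operator on one qubit has eigenvalues
$-\log x\le-\log(1-x)$ with $1/2\le x<1$. Its base length is $-\log x$ for a
signal on the first eigenline and $-\log(1-x)$ for any other signal. It is best
to take a most probable line as the first eigenline. Thus
\[
 \hat S_1=\inf_{1/2\le x<1}\bigl(-p\log x-(1-p)\log(1-x)\bigr)
 =H_2(\max\{p,1/2\}).\qedhere
\]
\end{proof}

\subsection{Lower Bound}

For $\QCz$, counting can be replaced by a bound on a linear span.

\begin{lemma}[Span of Simple States]\label{span}
Let $Z(n,c,D)$ be the span of the supports of all states $\rho$ on $\hr_n$ with
$\rank\rho\le D$ and $\QCz(\rho)\le c$. Then $\dim Z(n,c,D)\le D\,2^{c+1}$.
\end{lemma}

\begin{proof}
The maps $\sigma\mapsto\Pi_n\mathcal M(\mathcal C(k,\sigma))\Pi_n$, $k\in\N$,
send operators on $\hr_{\le c}$ to operators on $\hr_n$. They are completely
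positive and do not increase the trace. By compactness, a subsequence converges
to a completely positive map $\mathcal E$, with Kraus operators $K_j$, say. Each
$\rho$ in the statement equals $\mathcal E(\sigma_\rho)$, where $\sigma_\rho$ is
its program. Thus $\supp\rho=\sum_jK_j(\supp\sigma_\rho)$.

Choose at most $2^{c+1}$ of the programs whose supports span the same subspace
of $\hr_{\le c}$ as the supports of all of them. By the last identity, the
supports of the corresponding states span $Z(n,c,D)$.
\end{proof}

The next lemma plays the role of Barron's almost sure lower bound on code
lengths \cite{Barron}. Its proof is a packing argument in the spirit of
Ornstein and Weiss \cite{OW}, carried out with Kingman's theorem
\cite{Kingman}. That theorem says that if $T$ is ergodic and the integrable
functions $a_N\ge0$ satisfy $a_{N+M}\le a_N+a_M\circ T^N$, then $a_N/N$
converges almost surely to $\lim_N\E a_N/N$.

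\begin{lemma}[Almost Sure Length Bounds]\label{barron}
For any length operators $\Lambda_n\in\A^{(n)}$, $n\in\N$, almost surely
\[
 \liminf_{n\to\infty}\tfrac1n\Tr(\rw\Lambda_n)\ge s,\qquad
 \liminf_{n\to\infty}\tfrac1n\Lambda_n[\rw]\ge\hat s .
\]
\end{lemma}

\begin{proof}
Let $f_n(\omega)$ denote $\Tr(\rw\Lambda_n)$ in the first case and
$\Lambda_n[\rw]$ in the second. For an ordered tuple $\pi=(n_1,\dots,n_k)$ of
positive integers with sum $N$, put $u_i=n_1+\dots+n_{i-1}$ and
\[
 \kappa(\pi)=\sum_i\log(2n_i^2),\qquad
 \Lambda_\pi=\sum_i\tau^{u_i}(\Lambda_{n_i}).
\]
Each $\Lambda_\pi$ is a length operator on $\hr_N$. Since $\sum_n1/(2n^2)<1$,
induction on $N$ shows that $\sum_\pi2^{-\kappa(\pi)}\le1$. Define
\[
 a_N(\omega)=\min_\pi\Bigl(\kappa(\pi)+\sum_if_{n_i}(T^{u_i}\omega)\Bigr).
\]
These functions are bounded and non-negative. Concatenating tuples shows that
they are subadditive, and $a_N\le f_N+\log(2N^2)$. By Kingman's theorem,
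$\liminf_Nf_N/N\ge\lim_N\E a_N/N$ almost surely. It remains to bound $\E a_N$
from below.

In the first case, let $\pi(\omega)$ be the first minimizer in a fixed order.
Let $\lambda_\pi$ be the probability that $\pi(\omega)=\pi$, and let $\rho_\pi$
be the conditional mean of $\rho_\omega^{(N)}$ on this event. The upper bound
for the entropy of a mixture, Gibbs' inequality and (\ref{kraft}) give
\[
 S(\rho^{(N)})\le\sum_\pi\lambda_\pi\bigl(-\log\lambda_\pi+S(\rho_\pi)\bigr)
 \le\sum_\pi\lambda_\pi\bigl(\kappa(\pi)+\Tr\rho_\pi\Lambda_\pi\bigr)=\E a_N .
\]

In the second case, put $V_{-1}=0$, $V_N=\hr_N$ and
\[
 V_t=\bigvee_\pi\{\Lambda_\pi\le t-\kappa(\pi)\}\qquad(t=0,\dots,N-1).
\]
These subspaces increase, and $\dim V_t\le2^t$ by (\ref{kraft}). So the operator
$\Lambda$ equal to $t+\log(N+1)$ on $V_t\ominus V_{t-1}$ is a length operator.
By (\ref{subadd}), $\rho_\omega^{(N)}$ is supported in $V_t$ for
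$t=\min\{N,\lceil a_N(\omega)\rceil\}$. Proposition~\ref{variational} now gives
$\hat S_N\le\E a_N+1+\log(N+1)$.
\end{proof}

\begin{corollary}[Lower Bound for $\QCz$]\label{lowzero}
Almost surely, the lower limit in (\ref{pw1}) is at least $\hat s$. For
subexponential rank, the same holds in (\ref{pw2}).
\end{corollary}

\begin{proof}
Let $R,\eta>0$ be rational with $R+\eta<\hat s$, and put
$Z_n=Z(n,\lfloor nR\rfloor,\lfloor2^{n\eta}\rfloor)$. By Lemma~\ref{span},
\[
 \Lambda_n=(n(R+\eta)+2)Z_n+(n+2)Z_n^\perp
\]
is a length operator. By Lemma~\ref{barron}, almost surely $\supp\rw$ lies in
$Z_n$ for only finitely many $n$. For all other $n$, the support contains a
unit vector outside $Z_n$, whose complexity $\QCz$ exceeds $nR$. If also
$\rank\rw\le2^{n\eta}$, then $\QCz(\rw)>nR$.
\end{proof}

For $QC^\delta$ we need one more observation. Apply $\Psi_\omega$ to
(\ref{markov}) and use Birkhoff's theorem for the function
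$\omega\mapsto\Psi_\omega(P^\perp)$, whose mean is below $\eps^2$. This shows
that, almost surely, for every rational $0<\eps<1$,
\begin{equation}\label{astyp}
 \Tr(\rw W_n^\eps)\ge1-\eps\qquad\text{for all large }n .
\end{equation}

\begin{corollary}[Lower Bound for $QC^\delta$]\label{lowdelta}
For subexponential rank, almost surely $\liminf_n\frac1nQC^\delta(\rw)\ge s$ for
all $0<\delta<1$.
\end{corollary}

\begin{proof}
We may assume $s>0$. Fix a rational $0<\eta<s/2$, and put
\[
 c=\lfloor n(s-2\eta)\rfloor,\qquad L_n=\{G_{n,c}>2^{-n\eta}\}.
\]
Then $\Tr L_n\le2^{n(s-\eta)+1}$. We first show that $\Tr(\rw L_n)\to0$ almost
surely.

For rational $0<\eps<1$, let $M_n=L_n\vee W_n^\eps$. For large $n$,
Lemma~\ref{universal}(b) gives $\Tr(M_n-L_n)\le\Tr W_n^\eps\le2^{n(s+4\eps)}$.
For these $n$,
\[
 \Lambda_n=(3+n(s+4\eps))\idn-n\eta L_n+nM_n^\perp
\]
is a length operator: the subspaces $L_n$, $M_n-L_n$ and $M_n^\perp$ contribute
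at most $\frac14$, $\frac18$ and $\frac18$ to $\Tr2^{-\Lambda_n}$. For the
remaining $n$, put $\Lambda_n=n\idn$. Lemma~\ref{barron} and (\ref{astyp}) give,
almost surely,
\[
 s\le s+5\eps-\eta\limsup_{n\to\infty}\Tr(\rw L_n).
\]
Letting $\eps\to0$ proves the assertion.

Now suppose that a program $\sigma$ of length at most $c$ produces $\rw$ within
$\delta$. Let $X$ be the projector onto the image of $\supp\rw$ under
$L_n^\perp$. Then $X\le L_n^\perp$ and $\Tr X\le\rank\rw$. Moreover, $X$ agrees
with $L_n^\perp$ on $\supp\rw$. Since $\Tr(X\,\U(\sigma))\le\Tr(XG_{n,c})$, we
obtain
\[
 \delta\ge\Tr(X\rw)-\Tr(X\,\U(\sigma))
 \ge1-\Tr(\rw L_n)-2^{-n\eta}\rank\rw .
\]
The right side tends to $1$ almost surely. So for every $\delta<1$ no such
program exists once $n$ is large. Finally, let $\eta\to0$.
\end{proof}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{pointwise}]
By Corollaries~\ref{lowzero} and~\ref{lowdelta}, only the upper bounds remain.
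They need no assumption on the rank.

For each $l$, use Proposition~\ref{variational} to choose a length operator
$\Lambda\in\A^{(l)}$ such that $f(\omega)=\Lambda[\rho_\omega^{(l)}]$ has mean
at most $\hat S_l+1$. By (\ref{subadd}) and Birkhoff's theorem, almost surely
\[
 \min_{0\le j<l}\Lambda_{n,j}[\rw]\le\frac1l\sum_{u=0}^{ml-1}f(T^u\omega)
 \le\frac nl(\hat S_l+1)+o(n).
\]
By Lemma~\ref{universal}(c), $\supp\rw$ lies in $W(n,l,t)$ for some integer
$t\le\frac nl(\hat S_l+1)+o(n)$. Lemma~\ref{universal}(b) and
Proposition~\ref{decode}(a) show that every state supported in $\supp\rw$ has
complexity $\QCz$ at most $\frac nl(\hat S_l+1)+o(n)$. Letting $l\to\infty$
gives the upper bounds in (\ref{pw1}) and (\ref{pw2}).

For (\ref{pw3}), take $\omega$ satisfying (\ref{astyp}), and a rational $\eps>0$
with $\sqrt\eps<\delta$. For large $n$, the state
\[
 \rho'=W_n^\eps\rw W_n^\eps\big/\Tr(\rw W_n^\eps)
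\]
is within trace distance $\sqrt\eps$ of $\rw$. Indeed, projecting a purification
of $\rw$ and normalizing gives a purification of $\rho'$ with squared overlap
at least $1-\eps$. Once $\sqrt\eps+4^{-n}\le\delta$,
Proposition~\ref{decode}(a) yields
\[
 QC^\delta(\rw)\le QC^{4^{-n}}(\rho')\le n(s+3\eps)+o(n).
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\section{Summary and Perspectives}

For an ergodic source of positive entropy rate, and errors of at least
$4^{-n}$, Brudno's relation holds on suitable typical subspaces exactly when
$1-\delta$ is not exponentially small along any subsequence. At
$1-\delta=2^{-nr}$ with $0<r<s$, it is replaced by the interval $[s-r,s-r/2]$,
which no choice of typical subspaces can shorten. For emission processes of
subexponential rank, both complexity rates exist almost surely. The rate at
fixed error depends only on the average state. The rate of $\QCz$ is the
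filtered entropy rate, which also depends on how that state is decomposed.

Some cases are not settled here. Theorem~\ref{sharp} does not determine the
largest rate at the jump $r=s$. For emitted strings and errors $\delta=2^{-nE}$
with $E>0$, we have not determined how the rate passes from $s$ to $\hat s$.
Finally, we do not claim that every ergodic source has an emission process of
subexponential rank. For strings of exponential rank, Theorem~\ref{pointwise}
determines the largest complexity of a pure state in the support, but for the
mixed string itself its proof gives only the upper bounds $s$ and $\hat s$.

\end{document}
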